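\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\tbeta}{\tilde\beta}
\newcommand{\bopt}{b^{\star}}
\newcommand{\bsil}{b^{\mathrm{sil}}}
\DeclareMathOperator{\rad}{rad}

\begin{document}

\title{The Minimum Buffer Size for Sampled,\\ Zero-Latency bittide Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bittide network keeps independent machines logically synchronized by
steering their oscillators so that an elastic buffer on each link never
overflows or empties. This paper determines how large those buffers must be.
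We use a synchronously sampled model with zero link latency, a known strongly
connected directed graph, initially centered buffers, and oscillators that
drift arbitrarily within a range of $\delta$ frames per sample. Among all
deterministic controllers, with unrestricted corrections and with messages
that advance one link per sample, the least worst-case deviation of the
buffers from their midpoints is exactly $\delta\Gamma$. Here $\Gamma$ is a
graph invariant which counts changes of common ancestor along walks. On every
graph with two-way links and diameter $D$ it equals $\frac12\ln D+O(1)$. With
one-way links it can be linear in the number $n$ of nodes. For constant
frequencies we find the optimum at every instant. We also give a linear
controller, designed in polynomial time, which is optimal to within a factor
$O(\log^5n)$. Finally we consider controllers that send no messages. These can
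achieve deviation $\delta n^{o(1)}$ precisely when $\Gamma=n^{o(1)}$. Yet for
each $\epsilon>0$ there are directed graphs with $\Gamma=O(\log D)$ on which
they all incur deviation $\Omega(\delta D^{1-\epsilon})$.
\end{abstract}

\section{Introduction}

Machines that share a notion of time can schedule their computation and
communication in advance. The bittide mechanism provides such a notion without
a reference clock~\cite{spalink,ls}. On every tick of its oscillator, a node
sends one frame on each outgoing link and takes one frame from an elastic
buffer on each incoming link. A controller at the node watches these buffers
and corrects the oscillator frequency. Applications see a synchronous system
for as long as no buffer overflows or underflows. Since frames wait in the
buffers, the buffer size determines both the memory and the added latency that
this service costs.

Previous work analyzes particular controllers. Feedback models and centering
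schemes appear in~\cite{bms,reset}, quadratic performance is related to
resistance distance in~\cite{res}, and hardware is described in~\cite{hw}. The
steady-state occupancy under proportional control is computed in~\cite{occ},
which leaves sampling and quantization open. Our starting point is the
\emph{frame rotation} method of Lall and Spalink~\cite{rot} for directed
graphs. After a proportional controller has converged, the nodes of an outward
spanning tree center their tree buffers in turn, and conservation of frames
then centers every other buffer. This settles where the buffers end up when
frequencies are constant. It leaves the question of how much room they need on
the way, and how much they need when the oscillators keep drifting.

In this paper we answer that question for every strongly connected graph. We
keep the zero latency and centered start of~\cite{rot}, and we add synchronous
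sampling and arbitrary drift within a range $\delta$. Controllers are
deterministic, know the graph, and may apply corrections of any size. The
results are as follows.
\begin{itemize}
\item If nodes may send messages, the optimal worst-case buffer deviation is
exactly $\delta\Gamma$, with $\Gamma$ defined in~\eqref{eqn:gamma}
(Theorem~\ref{thm:main}). If occupancies are counted in whole frames and the
frequency bounds are integers, it is $\lceil\delta\Gamma\rceil$
(Corollary~\ref{cor:frames}).
\item For constant frequencies, one controller is optimal at all times
simultaneously, and centers every buffer at the earliest possible moment
(Theorem~\ref{thm:const}).
\item Linear programming gives a linear controller with messages which is
within a factor $O(\log^5n)$ of optimal and uses corrections of size
$O(\delta\log n)$ (Theorem~\ref{thm:linear}).
\item Existing bittide controllers are \emph{silent}, meaning that they send
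no messages. Silent control achieves deviation $\delta n^{o(1)}$ if and only
if $\Gamma=n^{o(1)}$ (Theorem~\ref{thm:silup}). In terms of the diameter,
however, silence can have an exponential cost on graphs with one-way links
(Theorem~\ref{thm:sillow}).
\end{itemize}

The deviation of a buffer is the phase difference between two neighboring
clocks, known in distributed computing as the local skew. Fan and
Lynch~\cite{fl} showed that it must grow with the diameter $D$. Meier and
Thiele~\cite{mt} gave a lower bound caused by drift and infrequent
communication, which is the setting closest to ours. For undirected graphs
with uncertain message delays, Lenzen, Locher and Wattenhofer~\cite{llw}
proved upper and lower bounds of order $\log D$ that agree asymptotically to
within a factor of two. That order can be reached using offset estimates
alone~\cite{ko}, and the bounds improve when errors vary slowly~\cite{lenzen}.
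Lenzen and Srinivas~\cite{trix} obtain logarithmic skew on a family of layered
directed graphs. Logarithmic growth on two-way networks is therefore expected.
What is new here is an exact value for each individual graph, and a treatment
of arbitrary directed graphs, where the diameter does not determine even the
order of the answer. Our model differs from that of~\cite{llw}, and we make no
claim about the constant there.

The lower bound uses indistinguishable executions, as is usual in this
subject. Halpern, Megiddo and Munshi~\cite{hmm} used them to characterize,
graph by graph, the global precision of drift-free clocks. Our matching
controller adapts McShane's formula for extending a Lipschitz
function~\cite{mcshane}.

\section{Notation and preliminaries}

The network is a strongly connected directed graph without self loops, on a
vertex set $\V$ of size $n\ge2$. Let $d(a,i)$ be the length of a shortest
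directed path from $a$ to $i$, and let
\[
A_r(i)=\{a\in\V \mid d(a,i)\le r\}.
\]
The diameter is $D=\max_{a,i}d(a,i)$ and the radius is
$R=\min_a\max_i d(a,i)$. We fix a vertex $a^*$ attaining the radius. We write
$H_k=1+\frac12+\dots+\frac1k$, and $\one$ for the vector of ones.

Two vertices are \emph{adjacent} if an edge joins them in either direction. A
\emph{walk} $W=(v_0,\dots,v_\ell)$ is a sequence in which consecutive vertices
are adjacent, so a walk may go against the direction of an edge. Its length is
$|W|=\ell\ge0$. An \emph{$r$-leader sequence} for $W$ is a sequence
$a_0,\dots,a_\ell$ with $a_p\in A_r(v_p)$, and a \emph{handover} is an index
$p\ge1$ with $a_p\ne a_{p-1}$. Let $N_r(W)$ be the least number of handovers
in an $r$-leader sequence. Then $N_r(W)=0$ if and only if $r\ge\rad(W)$, where
\[
\rad(W)=\min_a\max_p d(a,v_p)\le R.
\]
The two invariants that we need are
\begin{equation}
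\label{eqn:gamma}
\Gamma=\sup_{|W|\ge1}\ \frac1{|W|}\sum_{r=0}^{R-1}N_r(W),
\qquad\qquad
\Psi=\max_{|W|\ge1}\frac{\rad(W)}{|W|}.
\end{equation}
Let $\kappa_r$ be the least length of a walk with $\rad(W)>r$, and let
$\kappa_r=\infty$ for $r\ge R$. Write $W^{(k)}$ for the walk that traverses
$W$ a total of $k$ times, alternately forward and backward.

\begin{lem}
\label{lem:walks}
For all $W$ and $r$ we have $N_r(W)\le|W|/\kappa_r$ and
$N_r(W^{(k)})\ge kN_r(W)$. Moreover $\Psi=\max_r(r+1)/\kappa_r$ and
\[
1\le\Psi\le\Gamma\le\sum_{r<R}\frac1{\kappa_r}\le\Psi H_R.
\]
\end{lem}
\begin{proof}
Any $\kappa_r$ consecutive vertices of $W$ form a walk of length $\kappa_r-1$,
and so share a leader. This gives the first inequality. For the second,
restrict a leader sequence to each traversal. The formula for $\Psi$ follows
from the definitions, and $\kappa_0=1$ gives $\Psi\ge1$. Since $N_r(W)\ge1$
for $r<\rad(W)$ we have $\Gamma\ge\Psi$. The remaining bounds follow by
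summing over $r$.
\end{proof}

\section{Model}

We take the sampling period as the unit of time. For $t=0,1,2,\dots$ the model
is
\begin{equation}
\label{eqn:model}
\begin{aligned}
\theta_i(t+1)&=\theta_i(t)+\omega_i(t)+c_i(t),\\
\tbeta_{j\to i}(t)&=\theta_j(t)-\theta_i(t).
\end{aligned}
\end{equation}
Here $\theta_i$ is the phase of node $i$, $\omega_i(t)$ is its
\emph{uncontrolled} frequency during period $t$, and $c_i(t)$ is the
correction held during that period. The quantity $\tbeta_{j\to i}$ is the
occupancy of the buffer on edge $j\to i$, measured from its midpoint. These
are the normalized dynamics of~\cite{rot}, with a sampled control and a
frequency that may vary.

\begin{asm}
\label{asm:model}
The buffers start centered, with $\theta(0)=0$. The frequencies $\omega_i(t)$
are arbitrary in a known interval $[\omega^{\min},\omega^{\max}]$ of length
$\delta>0$.
\end{asm}

This assumption is in force throughout. At time $t$, node $i$ reads
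$\tbeta_{j\to i}(t)$ for each incoming edge, and receives the messages sent on
those edges at time $t-1$. It then chooses $c_i(t)\in\R$ and its outgoing
messages, which may be of any size. A \emph{controller} is any collection of
deterministic rules for doing so. The rules may depend on the graph, on $i$
and $t$, and on everything the node has read or received. As in~\cite{rot}, a
node measures only occupancies, and cannot compare its own phase with real
time. A controller is \emph{silent} if it sends no messages.

The \emph{deviation} of a controller is the supremum of $\|\tbeta(t)\|_\infty$
over all times and all admissible frequencies. It is the room that the buffers
need on each side of the midpoint. Let $\bopt$ be its infimum over all
controllers, and $\bsil\ge\bopt$ its infimum over silent ones.

Replacing $\theta$ by $(\theta-\omega^{\min}t\one)/\delta$ changes the
frequency interval to $[0,1]$. We use these units in definitions, lemmas and
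proofs unless $\delta$ appears explicitly. Define the cumulative correction
\[
C_i(t)=\sum_{s<t}c_i(s)=\theta_i(t)-\sum_{s<t}\omega_i(s),
\]
and let $I_i(t)$ be the list of differences
\[
\omega_a(t-1-r)-\omega_i(t-1-r),\qquad 0\le r<t,\quad a\in A_r(i).
\]
The following lemma describes all achievable closed loops.

\begin{lem}
\label{lem:info}
Under any controller, $C_i(t)$ is a function of $I_i(t)$. Conversely, any
choice of functions $C_i(t)$ of $I_i(t)$ with $C_i(0)=0$ is realized by some
controller.
\end{lem}
\begin{proof}
We show by induction that everything node $i$ has seen by time $t$ is a
function of $I_i(t+1)$. This is clear for $t=0$. We have
\begin{equation}
\label{eqn:balls}
A_{r+1}(i)=\{i\}\cup\bigcup_{j\to i}A_r(j).
\end{equation}
Hence $I_i(t+1)$ determines $I_i(t)$, and for each $j\to i$ it determines
$I_j(t)$ and the differences $\omega_j(s)-\omega_i(s)$ for $s<t$. By the
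induction hypothesis it determines the message from $j$, as well as $C_j(t)$
and $C_i(t)$. It therefore determines the reading
\[
\tbeta_{j\to i}(t)=\sum_{s<t}\bigl(\omega_j(s)-\omega_i(s)\bigr)+C_j(t)-C_i(t).
\]
Since $C_i(t)$ is chosen at time $t-1$, the first claim follows.

For the converse, let each node $j$ send $I_j(t)$ at time $t-1$. At time $t$,
node $i$ evaluates $C_j(t)$ and recovers $\omega_j(t-1)-\omega_i(t-1)$ from
its readings. By~\eqref{eqn:balls} it can then assemble $I_i(t+1)$, and it
applies $c_i(t)=C_i(t+1)-C_i(t)$.
\end{proof}

\section{Limits on Buffer Occupancy}

Frame rotation works because nodes that follow the same root have centered
buffers between them, whether or not the links joining them belong to the
tree. Under drift, the root's recent behavior has not yet reached distant
nodes. For example, take a shortest-path tree from $a^*$ with parent map
$\pi$, and let all nodes rotate at once, using $c_i=\tbeta_{\pi(i)\to i}$ and
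$c_{a^*}=0$. With $\pi(a^*)=a^*$ we get
$\theta_i(t+1)=\theta_{\pi(i)}(t)+\omega_i(t)$. Iterating $\min(t,R)$ times
places all phases in an interval of length $\delta R$, so
\begin{equation}
\label{eqn:tree}
\bsil\le\delta R.
\end{equation}

Lemma~\ref{lem:info} suggests using a different leader for each period of the
past. For the period of age $r$, node $i$ can follow any oscillator in
$A_r(i)$. If two adjacent nodes choose the same leader, that period contributes
nothing to the buffer between them. Otherwise it may contribute $\delta$. Thus
$\delta\Gamma$ is the average cost per link of the handovers forced along the
worst walk. We will show that no controller can avoid this cost, and that one
controller spreads it evenly along all walks at once. We first evaluate it in
some examples.

\subsection{Example: two-way networks}

Suppose every edge has a reverse edge. A walk of length $2r$ is led by its
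middle vertex, so $\kappa_r\ge2r+1$ and $\Psi=1$. On a shortest path of length
$D$, one leader serves at most $2r+1$ vertices, so
$N_r\ge\lfloor D/(2r+1)\rfloor$. Summing over $r$ and using
Lemma~\ref{lem:walks} gives
\[
\tfrac12\ln D-1\le\Gamma\le\tfrac12\ln D+\tfrac32 .
\]
Up to an additive constant, only the diameter matters.

\subsection{Example: one-way tori and parallel paths}

Consider the torus $\Z_q^k$ with an edge from each vertex to its successor in
each coordinate. Lift a walk to $\Z^k$. Its coordinatewise minimum reaches all
of its vertices within $|W|$ steps, so $\Psi=1$. On a walk that runs forward
along one axis, a leader with $r\le q-2$ serves at most $r+1$ consecutive
vertices. Hence
\[
H_{q-1}\le\Gamma\le H_{k(q-1)}.
\]
In particular, the one-way ring has $\Gamma=H_{n-1}$ exactly.

Now take two internally disjoint one-way paths of length $k\ge2$ from $s$ to
$z$, together with an edge $z\to s$, so that $n=2k$. The walk from one
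predecessor of $z$ through $z$ to the other has length $2$ and $\rad(W)=k$.
Thus $\Gamma\ge n/4$, although the diameter is of the same order as that of
the ring.

\subsection{Example: proportional control}

The first stage of~\cite{rot} uses $c_i=k\sum_{j\to i}\tbeta_{j\to i}$. Take a
two-way path on the vertices $-\ell,\dots,\ell$, and add the edges $i+2\to i$
and $-(i+2)\to-i$ for $1\le i\le\ell-2$. A walk spans an interval of length at
most $2|W|$, so $\Psi=1$ and $\Gamma=O(\log n)$.

There are at least $2(n-1)$ edges, so by its trace the Laplacian has an
eigenvalue with real part at least $2$ in magnitude. Stability under sampling
therefore requires $k<1$. Give node $i$ a constant frequency that differs from
the middle of the range by $\operatorname{sign}(i)\delta/2$. By symmetry the
steady-state frequency is the middle of the range. The steady-state
differences $g_i=\theta_i-\theta_{i-1}$ then satisfy $g_\ell=\delta/(2k)$,
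$g_{\ell-1}=2g_\ell$, and
\[
g_i=2g_{i+1}+g_{i+2}+\delta/(2k),\qquad 1\le i\le\ell-2.
\]
So this stage drives one buffer more than $2^{\ell-2}\delta$ from its
midpoint. Theorem~\ref{thm:const} shows that $\delta$ is enough on this graph
when frequencies are constant.

\section{Formulation of the optimal controller}

For a walk $W$ and a vector $x\in\R^n$, define
\[
M_r(W,x)=\min\bigl\{x_{a_0}+\text{number of handovers}\bigr\},
\]
where the minimum is over the $r$-leader sequences $a_0,\dots,a_\ell$ for $W$.

\begin{defn}
\label{defn:ctrl}
At time $t$ write $x^r=\omega(t-1-r)$. The \emph{handover controller} has
cumulative corrections
\[
C_i(t)=\sup_{W:\,v_0=i}\Bigl\{\sum_{r=0}^{t-1}
M_r\bigl(W,\,x^r-x^r_i\one\bigr)-\Gamma|W|\Bigr\}.
\]
\end{defn}

\begin{lem}
\label{lem:M}
The function $M_r(W,x)$ is nondecreasing in $x$, depends only on the entries
in $A_r(v_0)$, and satisfies $M_r(W,x+\alpha\one)=M_r(W,x)+\alpha$. If
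$x\in[0,1]^n$ then $0\le M_r(W,x)\le1+N_r(W)$, and $M_r(W',x)\ge M_r(W,x)$
whenever the walk $W'$ is obtained by adding one vertex at the start of $W$.
\end{lem}
\begin{proof}
Only the last claim is not immediate. Let $a_{-1},a_0,\dots,a_\ell$ be optimal
for $W'$, and delete $a_{-1}$. If $a_{-1}=a_0$ the cost is unchanged.
Otherwise it changes by $x_{a_0}-x_{a_{-1}}-1\le0$.
\end{proof}

\begin{lem}
\label{lem:upper}
The handover controller is realizable, and its deviation is at most $\Gamma$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:M}, $C_i(t)$ is a function of $I_i(t)$, and the
corresponding phase is
\[
\theta_i(t)=\sup_{W:\,v_0=i}\Bigl\{\sum_{r=0}^{t-1}M_r(W,x^r)-\Gamma|W|\Bigr\}.
\]
The expression in braces is at most $t+\sum_rN_r(W)-\Gamma|W|\le t$, and it is
nonnegative when $|W|=0$. So the supremum is finite, it vanishes at $t=0$, and
Lemma~\ref{lem:info} applies. Let $j$ be adjacent to $i$. Adding $j$ to the
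start of a walk from $i$ increases its length by one and decreases no $M_r$.
Hence $\theta_j(t)\ge\theta_i(t)-\Gamma$, and the same holds with $i$ and $j$
exchanged.
\end{proof}

We will also use this construction for a single period. Call $f:\R^n\to\R$ a
\emph{mean on} $A\subset\V$ if it is nondecreasing, depends only on the
entries in $A$, and satisfies $f(0)=0$ and $f(x+\alpha\one)=f(x)+\alpha$. A
mean maps $[0,1]^n$ into $[0,1]$ and satisfies
$|f(x)-f(y)|\le\|x-y\|_\infty$. The only mean on $\{i\}$ is $x_i$.

\begin{lem}
\label{lem:means}
Let $\kappa\ge1$ be an integer. Suppose sets $A(i)\subset\V$ have a common
element along every walk of length less than $\kappa$. Then there are means
$f_i$ on $A(i)$ such that $|f_i(x)-f_j(x)|\le1/\kappa$ for all adjacent $i,j$
and all $x\in[0,1]^n$.
\end{lem}
\begin{proof}
Define $N$ and $M$ as before, with $A(i)$ in place of $A_r(i)$, and let
\[
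f_i(x)=\sup_{W:\,v_0=i}\{M(W,x)-|W|/\kappa\}.
\]
As in Lemma~\ref{lem:walks} we have $N(W)\le|W|/\kappa$, so $f_i(0)=0$. The
proof of Lemma~\ref{lem:M} applies unchanged, and shows that $f_i$ is a mean
and that $f_j\ge f_i-1/\kappa$ on $[0,1]^n$.
\end{proof}

For $r<R$ let $f_{i,r}$ be these means for the sets $A_r(i)$, with
$\kappa=\kappa_r$. For $r\ge R$ let $f_{i,r}(x)=x_{a^*}$. We now turn to the
lower bound.

\begin{lem}
\label{lem:lower}
Fix any controller. For each $t\ge R$ there are frequencies in $\{0,1\}$ for
which $\|\tbeta(t)\|_\infty\ge\Gamma$. For each $t\ge1$ there are constant
frequencies in $\{0,1\}$ for which $\|\tbeta(t)\|_\infty\ge t/\kappa_{t-1}$.
\end{lem}
\begin{proof}
There are finitely many $\{0,1\}$-valued frequency histories of length $t$.
Let $b$ and $\Theta$ be the largest values of $\|\tbeta(t)\|_\infty$ and
$\|\theta(t)\|_\infty$ among them. Describe a history by the sets
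\[
S_r=\{a\mid\omega_a(t-1-r)=0\},\qquad0\le r<t.
\]
By Lemma~\ref{lem:info}, $\theta_i(t)$ depends only on the sets
$S_r\cap A_r(i)$. If one of these is changed from $\emptyset$ to $A_r(i)$,
then $I_i(t)$ is unchanged, and so $\theta_i(t)$ falls by exactly one.

Take a walk $W=(v_0,\dots,v_\ell)$ and start with every $S_r=\V$. For
$p=0,\dots,\ell$ in turn, modify the history as follows. Replace each $S_r$ by
$S_r\cap A_r(v_p)$, and if the result is empty, \emph{reset} it to $A_r(v_p)$.
Let $\phi_p$ be the value of $\theta_{v_p}(t)$ in the resulting history.
Before step $p\ge1$, the phase of $v_p$ is at most $\phi_{p-1}+b$. The
intersections leave it unchanged, and each reset lowers it by one. Therefore
\[
\phi_p\le\phi_{p-1}+b-(\text{number of resets at step }p).
\]
There is no reset at step $0$. The resets of $S_r$ divide the walk into
stretches. During a stretch $S_r$ shrinks and stays nonempty, so any element
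of its last value is an $r$-leader for the whole stretch. Hence $S_r$ is reset
at least $N_r(W)$ times. For $t\ge R$, summing over $p$ gives
\[
\sum_{r<R}N_r(W)\le b|W|+2\Theta.
\]
Apply this to $W^{(k)}$, use Lemma~\ref{lem:walks}, divide by $k$ and let
$k\to\infty$. Since $W$ is arbitrary, $b\ge\Gamma$.

For the second claim, define $b$ and $\Theta$ using constant histories only.
Such a history is described by one set $S$, and $\theta_i(t)$ depends only on
$S\cap A_{t-1}(i)$. Run the same procedure with $r=t-1$. A reset now lowers
the phase by $t$, so we obtain $tN_{t-1}(W)\le b|W|$. If $t\le R$, choose $W$
of length $\kappa_{t-1}$ with $N_{t-1}(W)\ge1$. If $t>R$ there is nothing to
prove.
\end{proof}

Together, these lemmas give the main result.

\begin{thm}
\label{thm:main}
Consider the dynamics~\eqref{eqn:model} on any strongly connected graph, and
let Assumption~\ref{asm:model} hold. The least deviation over all
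deterministic controllers with messages is
\[
\bopt=\delta\,\Gamma,
\]
and the handover controller attains it.
\end{thm}
\begin{proof}
Combine Lemmas~\ref{lem:upper} and~\ref{lem:lower}.
\end{proof}

The lower bound applies at every time $t\ge R$, so it cannot be avoided by
excusing a start-up phase. With constant frequencies, as in~\cite{rot}, the
deviation is a transient, and we can determine its whole profile.

\begin{thm}
\label{thm:const}
In the setting of Theorem~\ref{thm:main}, suppose the frequencies are
constant. For every $t\ge1$, the least worst-case value of
$\|\tbeta(t)\|_\infty$ is $\delta t/\kappa_{t-1}$, and a single controller
attains it for all $t$. In particular, the optimal peak is $\delta\Psi$, and
all buffers can be centered from time $R+1$ onward, but in the worst case no
sooner. For any $\epsilon>0$, a silent controller with exact real readings
attains these values to within $\epsilon$ for $t\le R$, and exactly for $t>R$.
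\end{thm}
\begin{proof}
Lemma~\ref{lem:lower} gives the lower bound. The phases
$\theta_i(t)=t f_{i,t-1}(\omega)$ are realizable by Lemma~\ref{lem:info}, and
attain it by Lemma~\ref{lem:means}. The peak is given by
Lemma~\ref{lem:walks}.

For the last claim, note that $C_i(1)=0$. So node $i$ learns
$\omega_j-\omega_i$ for each $j\to i$ at time $1$, and thereafter its reading
at time $t$ reveals $C_j(t)$. For $2\le t\le R$, let node $j$ increase
$C_j(t)$ by less than $\epsilon$ so that its residue modulo $\epsilon$ encodes
$I_j(t)$, using a fixed injection from finite lists of reals into
$[0,\epsilon)$. This replaces the messages of Lemma~\ref{lem:info}. At time
$R$ each node $i$ knows $\omega_{a^*}-\omega_i$, and no further messages are
needed.
\end{proof}

Signaling through the plant is a classical idea~\cite{wits}. The version just
used needs unlimited precision and constant frequencies, and we return to
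silent control under drift in Section~\ref{s:silent}. By contrast,
Theorem~\ref{thm:main} survives quantization, because frame counts are
conserved exactly.

\begin{cor}
\label{cor:frames}
Modify the model so that
$\tbeta_{j\to i}=\lfloor\theta_j\rfloor-\lfloor\theta_i\rfloor$, with
$\theta(0)\in[0,1)^n$, and suppose that $\omega^{\min}$ and $\omega^{\max}$
are integers. Then the least deviation over all controllers with messages is
exactly $\lceil\delta\Gamma\rceil$ frames.
\end{cor}
\begin{proof}
We work in the original units. If the corrections are integers, then
$\lfloor\theta\rfloor$ obeys~\eqref{eqn:model} with the integer frequencies
$\lfloor\theta_i(t)+\omega_i(t)\rfloor-\lfloor\theta_i(t)\rfloor$, which lie
in $[\omega^{\min},\omega^{\max}]$. Apply the handover controller to this
system with each $C_i(t)$ rounded down, which Lemma~\ref{lem:info} permits.
Adjacent phases are then the integer parts of numbers that differ by at most
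$\delta\Gamma$.

Conversely, fix $\theta(0)$ and use only the frequencies $\omega^{\min}$ and
$\omega^{\max}$. Then
$\lfloor\theta_i(t)\rfloor=\sum_{s<t}\omega_i(s)+\lfloor\theta_i(0)+C_i(t)\rfloor$.
The proofs of Lemmas~\ref{lem:info} and~\ref{lem:lower} therefore apply to
$\lfloor\theta\rfloor$. They give a deviation of at least $\delta\Gamma$, and
that deviation is an integer.
\end{proof}

For other frequency bounds, rounding the interval inward and outward places
the optimum between $(\delta-2)\Gamma$ and $\lceil(\delta+2)\Gamma\rceil$.

\section{A linear controller}

The handover controller involves a supremum over all walks, and we have not
limited its corrections. In this section we address both points, at the cost
of logarithmic factors. We use two known results about connected undirected
graphs with $n$ vertices.

\begin{itemize}
\item[(K1)] Given nonnegative edge weights with sum one and $0<\epsilon\le1$,
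there is a partition of the vertices such that any two vertices in the same
part are $O(\epsilon^{-1}\log n)$ edges apart, and the edges between parts
have total weight at most $\epsilon$~\cite{bartal}.
\item[(K2)] Suppose we are given edge costs, a root, at most $n$ sets of
vertices called groups, and edge capacities such that every cut separating the
root from a group has capacity at least one. Then some tree containing the
root meets every group and has cost $O(\log^3n)$ times
$\sum_e\mathrm{cost}(e)\,\mathrm{capacity}(e)$. This is the group Steiner
rounding of~\cite{gkr} combined with the tree embedding of~\cite{frt}.
\end{itemize}

For $r<R$, consider the following linear program in the scalar $\gamma$ and
nonnegative vectors $\mu_i\in\R^n$, where $\mu_i$ is supported on $A_r(i)$.
\begin{equation}
\label{eqn:lp}
\begin{aligned}
\text{minimize}\quad&\gamma\\
\text{subject to}\quad&\|\mu_i-\mu_j\|_1\le\gamma&&\text{for adjacent }i,j\\
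&\one^\tp\mu_i\ge1&&\text{for all }i
\end{aligned}
\end{equation}

\begin{lem}
\label{lem:lp}
The optimal value of~\eqref{eqn:lp} is $O(\log^4n/\kappa_r)$.
\end{lem}
\begin{proof}
Call this value $\gamma$. It is at most $2$. It is positive, since otherwise
all $\mu_i$ would be equal and some vertex would lie in every $A_r(i)$. We
work in the underlying undirected graph. By duality there are edge weights
$w\ge0$ with sum one, and vertex weights $y\ge0$ with sum $\gamma$, such that
\[
\sum_{\{i,j\}}w_{ij}\|\mu_i-\mu_j\|_1\ge\sum_iy_i\one^\tp\mu_i
\]
for all nonnegative $\mu_i$ with the required supports. Suppose $a\in A_r(i)$
for all $i$ in a set $S$. Taking $\mu_i$ to be the unit vector at $a$ for
$i\in S$, and zero otherwise, gives
\begin{equation}
\label{eqn:cut}
w(\partial S)\ge y(S),
\end{equation}
where $\partial S$ is the set of edges with exactly one end in $S$.

Apply (K1) with $\epsilon=\gamma/8$, and let $\Delta=O(\gamma^{-1}\log n)$ be
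the resulting distance bound. Write $E(P)$ for the edges inside a part $P$.
The sum of $2w(\partial P)+\frac\gamma2w(E(P))$ over all parts is at most
$\gamma=\sum_Py(P)$. So some part has $y(P)>0$ and
\[
2w(\partial P)+\tfrac\gamma2w(E(P))\le y(P).
\]
Give each edge $e\in E(P)$ cost $1$ and capacity $2w_e/y(P)$. Join a new root
to each $i\in P$ by an edge of cost $\Delta$ and capacity $2y_i/y(P)$. For
each $a\in\V$ form the group $\{i\in P\mid a\notin A_r(i)\}$. If $S\subset P$
avoids a group, then by~\eqref{eqn:cut} the cut around $S$ and the root has
capacity at least
\[
\frac2{y(P)}\bigl(y(P\setminus S)+y(S)-w(\partial P)\bigr)\ge1.
\]
In particular no group is empty, since $S=P$ gives an empty cut. By (K2), a
tree of cost $O(\log^3n)(4/\gamma+2\Delta)$ meets every group. Replace its
root edges by paths of length at most $\Delta$ to a fixed vertex of $P$, and
traverse the resulting connected graph. This gives a walk of length
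$O(\gamma^{-1}\log^4n)$ which meets every group, and hence has $\rad(W)>r$.
Its length is at least $\kappa_r$.
\end{proof}

\begin{lem}
\label{lem:smooth}
Let $g_{i,r}$ be means on $A_r(i)$, with $g_{i,r}(x)=x_{a^*}$ for $r\ge R$.
Suppose $|g_{i,r}-g_{j,r}|\le\psi/(r+1)$ on $[0,1]^n$ for adjacent $i,j$.
Define
\[
\bar g_{i,r}=\frac2{(r+1)(r+2)}\sum_{s=0}^r(s+1)g_{i,s}.
\]
Then the phases $\theta_i(t)=\sum_{r<t}\bar g_{i,r}(\omega(t-1-r))$ are
realizable, with deviation at most $2\psi H_{R+1}$ and with
$|c_i(t)|\le2H_{R+1}$.
\end{lem}
\begin{proof}
Each $\bar g_{i,r}$ is a mean on $A_r(i)$, so Lemma~\ref{lem:info} applies.
The deviation is at most
\[
\sum_{r\ge0}\frac{2\psi\min(r+1,R)}{(r+1)(r+2)}\le2\psi H_{R+1}.
\]
Since $\bar g_{i,0}(x)=x_i$, we have
\[
c_i(t)=\sum_{r=1}^t(\bar g_{i,r}-\bar g_{i,r-1})(\omega(t-r)),
\qquad
\bar g_{i,r}-\bar g_{i,r-1}=\frac2{r+2}(g_{i,r}-\bar g_{i,r-1}).
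\]
For $r<R$ the $r$th term has magnitude at most $2/(r+2)$. For $r\ge R$ it has
magnitude at most $2R(R+1)/(r(r+1)(r+2))$, and these latter bounds sum to one.
\end{proof}

\begin{thm}
\label{thm:linear}
In the setting of Theorem~\ref{thm:main}, there is a linear controller with
messages, designed in time polynomial in $n$, whose deviation is
$O(\log^5n)\,\bopt$ and whose corrections satisfy
$|c_i(t)|\le2\delta H_{R+1}$. Without the requirements of linearity and
efficient design, deviation $2H_{R+1}\bopt$ is achievable with the same bound
on corrections.
\end{thm}
\begin{proof}
Solve~\eqref{eqn:lp} for each $r<R$, rescale each $\mu_i$ to have sum one, and
set $g_{i,r}(x)=\mu_i^\tp x$. After rescaling, adjacent vectors differ by at
most $2\gamma$ in the $1$-norm, so the means differ by at most $\gamma$ on
$[0,1]^n$. By Lemmas~\ref{lem:lp} and~\ref{lem:walks} we can apply
Lemma~\ref{lem:smooth} with $\psi=O(\Psi\log^4n)$, and $\Psi\le\Gamma$. For
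the second claim use $g_{i,r}=f_{i,r}$ and $\psi=\Psi$.
\end{proof}

\section{Control without messages}
\label{s:silent}

A silent node can still convey information through its corrections. Drift
masks small corrections and the buffers limit large ones, so each link becomes
a channel of finite capacity. We now bound the cost of this restriction from
both sides.

\subsection{A silent controller}

\begin{lem}
\label{lem:signal}
Suppose each node sends one bit per period, the same on all of its outgoing
edges. Suppose also that the bit and the value $C_i(t+1)$ chosen at time $t$
depend only on the bits received and on the differences
$\omega_j(s)-\omega_i(s)$ with $j\to i$ and $s<t$. Then a silent controller
achieves the same deviation to within $6$.
\end{lem}
\begin{proof}
The interval $[C_i(t+1),C_i(t+1)+6)$ contains one even and one odd multiple of
$3$. Node $i$ uses the one whose parity is its bit as its actual cumulative
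correction. From the change in $\tbeta_{j\to i}$ and its own correction, node
$i$ obtains $\omega_j(t)-\omega_i(t)+c_j(t)$. The difference of frequencies
lies in $[-1,1]$ and $c_j(t)$ is a multiple of $3$. So node $i$ recovers both,
and hence also the bit of $j$.
\end{proof}

Next we choose leaders so that few of them are heard at any one node. The
argument uses region growing, as in sparse covers~\cite{ap}. Let
\[
p=\lceil\log_2n\rceil,\qquad\alpha=\lceil6p\Psi\rceil,\qquad\Lambda=4\alpha+5.
\]

\begin{lem}
\label{lem:sparse}
For integers $k,L\ge1$ there are sets $Z_h\subset\V$ and radii
$r_h\le k\Lambda^L$, for $0\le h<L$, such that
$|Z_h\cap A_{r_h}(i)|\le3kp\,n^{1/L}$ for all $h$ and $i$, and such that the
sets
\[
A(i)=\bigcup_h\bigl(Z_h\cap A_{r_h}(i)\bigr)
\]
have a common element along every walk of length at most $k$.
\end{lem}
\begin{proof}
Let $U(v,s)$ be the set of vertices joined to $v$ by a walk of length at most
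$s$. Put $s_h=k\Lambda^h$ and $r_h=\alpha s_h$. Each $v$ has some $h<L$ with
$|U(v,s_{h+1})|\le n^{1/L}|U(v,s_h)|$, since otherwise $|U(v,s_L)|>n$. Call
the least such $h$ the type of $v$. For each $h$ choose a maximal set of
vertices of type $h$ whose sets $U(v,s_h)$ are disjoint, and call them
centers. Every vertex of type $h$ lies in $U(v,2s_h)$ for some center $v$ of
that type.

Fix a center $v$ of type $h$, and any nonempty family of walks of length $k$
starting in $U(v,2s_h)$. Say that $a$ \emph{serves} a walk if
$a\in A_{r_h}(i)$ for all of its vertices $i$. Any $p$ walks of the family are
contained in a single walk of length at most $p(4s_h+2k)\le6ps_h$. By the
definition of $\Psi$, one vertex serves all $p$ of them. Let $\xi_a$ be the
fraction of the family served by $a$. Sampling $p$ walks independently gives
$\sum_a\xi_a^p\ge1$, so some $\xi_a\ge n^{-1/p}\ge\frac12$. Start with all
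such walks, of which there are at most $n^{k+1}$, and apply this repeatedly to
those not yet served. We obtain at most $(k+1)p+1\le3kp$ vertices that serve
them all. Put these vertices in $Z_h$. Doing this for every center gives the
second claim, since shorter walks can be extended.

A vertex chosen for $v$ lies in $U(v,(\alpha+2)s_h)$. If it belongs to
$A_{r_h}(i)$, then $v\in U(i,(2\alpha+2)s_h)$. Among the centers of type $h$
in this last set, let $v$ minimize $|U(v,s_h)|$. Their sets $U(\cdot,s_h)$ are
disjoint and lie in $U(v,s_{h+1})$. So there are at most $n^{1/L}$ such
centers, which gives the first claim.
\end{proof}

\begin{thm}
\label{thm:silup}
Consider the dynamics~\eqref{eqn:model} under Assumption~\ref{asm:model}.
There is an absolute constant $K_0$ such that on every strongly connected
graph
\[
\delta\Gamma\le\bsil\le
\delta\exp\Bigl(K_0\sqrt{\ln n\,\cdot\,\ln(2\Gamma\ln n)}\Bigr).
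\]
Hence, along any sequence of graphs with $n\to\infty$, we have
$\bsil=\delta n^{o(1)}$ if and only if $\Gamma=n^{o(1)}$.
\end{thm}
\begin{proof}
The lower bound is Theorem~\ref{thm:main}. For the upper bound we construct a
controller of the kind in Lemma~\ref{lem:signal}. Fix $L$, and let
\[
J=\lceil\Lambda^L+3pn^{1/L}\rceil,\qquad P=K_1Lp^2J,
\]
where $K_1$ is a large integer constant. We show that $\bsil=O(pP)$.
By~\eqref{eqn:tree} we may assume $P<n$.

\emph{Streams.} For each scale $0\le\ell<p$, apply Lemma~\ref{lem:sparse} with
$k=2^\ell$. Call each resulting pair $(Z_h,r_h)$ a stream of scale $\ell$, and
let $f^\ell_i$ be the means of Lemma~\ref{lem:means} for the sets $A(i)$ with
$\kappa=2^\ell$. At scale $p$ use the single stream $(\{a^*\},R)$.

In a stream $(Z,r)$, node $i$ must obtain and forward one number for each
$a\in Z\cap A_r(i)$. It computes this number from that of its parent in a
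fixed shortest-path tree from $a$. We use the pipelining order of~\cite{lp}.
Node $i$ ranks $Z\cap A_r(i)$ lexicographically by $(d(a,i),a)$, and transmits
its number for $a$ in round $d(a,i)+\operatorname{rank}_i(a)$. These rounds
are distinct. If $j$ is the parent of $i$ in the tree from $a$, then every
source ranked before $a$ at $j$ is also ranked before $a$ at $i$. So $j$
transmits its number for $a$ before $i$ does. A stream of scale $\ell$ thus
finishes within $2^\ell J$ rounds.

\emph{Data.} Let $X_i(t)=\sum_{s<t}\omega_i(s)$. Let $Y_{a,i}(t)$ be the sum
of $\lfloor n(X_u(t)-X_v(t))\rfloor$ over the edges $u\to v$ of the tree path
from $a$ to $i$. Then
\begin{equation}
\label{eqn:Y}
\bigl|Y_{a,i}(t)/n-(X_a(t)-X_i(t))\bigr|\le1 .
\end{equation}
At scale $\ell$, divide time into consecutive \emph{windows} of length
$2^\ell P$. When a window ends, the streams of that scale distribute the
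increments of $Y_{a,i}$ over the window, with each node adding the term for
its own incoming edge. These increments are integers of $O(p)$ bits. The
$Lp+1$ streams share the one-bit channel in rotation, so a round takes
$O(Lp^2)$ periods. If $K_1$ is large enough, the data for a window arrive less
than $2^\ell P$ periods after it ends.

\emph{Phases.} Given $t$, let
$t_\ell=\max\{0,\,2^\ell P(\lfloor t/(2^\ell P)\rfloor-1)\}$. The interval
$[t_0,t)$ is shorter than $2P$. For $\ell<p$, the interval
$[t_{\ell+1},t_\ell)$ consists of at most two windows of scale $\ell$. The
interval $[0,t_p)$ consists of windows of scale $p$. The data for all of these
windows have arrived by time $t-1$. Consider the target
\[
\theta^\circ_i(t)=X_{a^*}(t_p)+\sum_{\ell<p}\ \sum_{w}
2^\ell P\,f^\ell_i(\bar\omega^w)+X_i(t)-X_i(t_0),
\]
where $w$ runs over the windows of scale $\ell$ in $[t_{\ell+1},t_\ell)$, and
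$\bar\omega^w\in[0,1]^n$ is the average frequency vector over $w$. Each of
these windows contributes at most $P$ to the difference between adjacent
targets, so that difference is at most $2(p+1)P$. Also
\[
\theta^\circ_i(t)-X_i(t)=X_{a^*}(t_p)-X_i(t_p)+\sum_{\ell<p}\ \sum_{w}
2^\ell P\,f^\ell_i(\bar\omega^w-\bar\omega^w_i\one).
\]
By~\eqref{eqn:Y}, node $i$ can evaluate the leading difference to within $1$
and each term of the sum to within $2$. It takes the result as $C_i(t)$.
Lemma~\ref{lem:signal} now gives
\[
\bsil\le2(p+1)P+2(4p+1)+6=O(pP).
\]

Finally choose $L=\lceil\sqrt{\ln n/\ln\Lambda}\,\rceil$ and put
$E=\sqrt{\ln n\ln\Lambda}$. Then $n^{1/L}\le e^E$, $\Lambda^L\le\Lambda e^E$,
and $L,p\le\Lambda$. Since $\Psi\le n$ we have $\ln\Lambda=O(\ln n)$, and so
$\ln\Lambda=O(E)$. Hence $pP=e^{O(E)}$. The result follows because
$\ln\Lambda=O(\ln(2\Gamma\ln n))$.
\end{proof}

\subsection{Networks that need messages}

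We now construct graphs on which no silent controller does much better than
the tree bound~\eqref{eqn:tree}, although $\Gamma$ is logarithmic in the
diameter. They have very many vertices, as Theorem~\ref{thm:silup} requires,
and large degrees.

\begin{defn}
\label{defn:graph}
Fix integers $K\ge4$ and $L\ge1$. Let $T=K^{L+1}$ and $Q=(4T+1)^T$, and choose
an integer $m\ge3$ with $(1+2^{-L})^m>Q$. A \emph{block} is a set of vertices,
called its \emph{terminals}, and each block has a level.
\begin{enumerate}
\item Begin with a root $o$ and one block of level $L$ with $m^{3L}$
terminals. Join $o$ to each terminal by a separate one-way \emph{root path} of
length $T$.
\item For each block of level $j\ge1$ and each set $S$ of $m$ of its
terminals, add a \emph{relay} of level $j$. It has a \emph{hub} $q$, a vertex
$q'$ and an edge $q\to q'$. For each $z\in S$ it has two paths of length
$K^j$. The \emph{inlet} runs from $z$ to $q$, with its first edge one-way and
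its other edges two-way. The \emph{outlet} is one-way, and runs from $q'$ to a
new vertex $(z,S)$. The relay consists of all the vertices added here.
\item For each terminal $z$ of level $j\ge1$, the vertices $(z,S)$ with
$S\ni z$ form a block of level $j-1$, whose \emph{parent} is $z$.
\item For each block of level $0$, add a \emph{sink} with incoming edges from
all of its terminals and from its parent. Join the sink to $o$ by a two-way
\emph{return path} of length $T$.
\end{enumerate}
\end{defn}

Every block has at least $m^{3L}$ terminals, since
$\binom{\nu-1}{m-1}\ge\nu$ for $\nu\ge m+2$.

\begin{lem}
\label{lem:graph}
This graph is strongly connected, with $T\le D\le5T$ and $\Gamma\le6K(L+1)$.
\end{lem}
\begin{proof}
Say that a vertex is \emph{below} a block if it lies in a relay of, or is the
sink of, that block or one of its descendants. A terminal of level $j\ge1$
reaches the outlets ending in its child block, and everything below that
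block, within $1+\sum_{i=1}^j(2K^i+1)\le4K^j$ steps. It follows that $o$
reaches every vertex within $2T$ steps, and every vertex reaches $o$ within
$3T$ steps. The root paths show that $D\ge T$.

We claim that if $1\le j\le L+1$ and $|W|<K^j$, then $\rad(W)\le6K^j$. For
$j=L+1$ the root is a suitable leader, so let $j\le L$. Call the root paths,
the return paths, and the inlets and outlets of level at least $j$
\emph{long}. Delete their interior vertices, and consider the connected
components that remain, ignoring directions. The walk cannot cross a long
path. If it stays inside one, its earliest vertex on that path is a suitable
leader. Otherwise it meets exactly one component, and extends fewer than $K^j$
steps into the attached long paths. The possible components are as follows.
\begin{itemize}
\item The root, or a pair $\{q,q'\}$. Then $o$ or $q$, respectively, reaches
all of $W$ within $K^j$ steps.
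\item A single terminal $z$ of level at least $\max(j,2)$. The vertex $K^j$
steps before $z$, on the path that feeds $z$, reaches all of $W$ within $2K^j$
steps.
\item For $j\ge2$, a block of level $j-1$ together with everything below it.
The attached long paths are the outlets feeding the block and some return
paths. Its parent reaches all of $W$ within $5K^j$ steps.
\item For $j=1$, a block of level $0$ together with its sink and its parent.
The vertex $K$ steps before the parent reaches all of $W$ within $6K$ steps.
\end{itemize}
This proves the claim, so $\kappa_r\ge K^j$ for $r\ge6K^j$. Since $R\le2T$,
Lemma~\ref{lem:walks} gives
$\Gamma\le6K+\sum_{j=1}^L6K^{j+1}/K^j=6K(L+1)$.
\end{proof}

\begin{lem}
\label{lem:bottleneck}
On this graph every silent controller has deviation at least $T/2^{L+3}$.
\end{lem}
\begin{proof}
Let $b$ be the deviation. We may assume $b\le T$. Put $\eta=2^{-L-1}$.

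\emph{Executions.} An \emph{assignment} gives an offset
$\sigma\in\{0,\eta,\dots,2^L\eta\}$ to each relay, and to each root path with
$o$ removed. Vertices inherit these offsets, and all other vertices have
offset zero. Every vertex other than a hub has constant uncontrolled frequency
equal to its offset. A hub $q$ with offset $\sigma$ is given the frequency
$\omega_q(t)\in[\sigma,\sigma+\frac12)$ that makes
$\theta_q(t+1)-\sigma\cdot(t+1)$ a multiple of $\frac12$. The controller is
deterministic, so this defines an admissible frequency sequence. The
\emph{signal} of a vertex $v$ with offset $\sigma_v$ is the sequence
$\theta_v(t)-\sigma_vt$ for $0\le t\le T$. We need three facts.
\begin{itemize}
\item[(a)] The signal of a terminal $z$ of level $L$ does not depend on the
assignment. This follows from Lemma~\ref{lem:info}, because $A_{T-1}(z)$ lies
in the root path of $z$ and omits $o$.
\item[(b)] Consider the relay for $S$, with offset $\sigma_S$. The signals in
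it are determined by the signals of the terminals $z\in S$ and the differences
$\sigma_z-\sigma_S$. Indeed, the only edges entering the relay come from $S$.
Subtracting $\sigma_St$ from all phases leaves the readings unchanged, and
removes $\sigma_S$ from the dynamics of the relay.
\item[(c)] The signal of a hub $q$ determines the signals of $q'$ and of its
outlets, which have no other input. Over all assignments, the signal of $q$
has at most $Q$ possibilities. Indeed, its entries before time $t$ determine
the entry of $q'$ at time $t$. The entry of $q$ at time $t$ is a multiple of
$\frac12$ within $T$ of that number.
\end{itemize}
By (a) and (b), the signal and the offset of a terminal of level $j$ do not
depend on the offsets of relays of level $j$ or lower.

Call a set $Z$ of terminals in one block of level $j$ \emph{free} if there is
a family of assignments over which the signals of $Z$ are fixed, while
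$(\sigma_z/\eta)_{z\in Z}$ takes every value in $\{0,\dots,2^j\}^Z$. By (a),
the top block is free. We show that a free set $Z$ of level $j\ge1$ and size
$\nu=m^{3j}$ yields a free set of level $j-1$ and size $m^{3(j-1)}$. Let
$h=2^{j-1}$, and keep the signals of $Z$ fixed throughout.

\emph{Each relay hides one terminal.} Let $S\subset Z$ have size $m$. By (b),
the signal of its hub is a function of the vector
$u=((\sigma_z-\sigma_S)/\eta)_{z\in S}$. Every $u\in\{0,\dots,h\}^S$ occurs,
since $Z$ is free and we may take $\sigma_S=0$. By (c), the hub signal is
constant on some set $U_S\subset\{0,\dots,h\}^S$ with
\[
|U_S|\ge(h+1)^m/Q>h^m.
\]
So some coordinate $z(S)$ takes all $h+1$ values on $U_S$.

\emph{Many relays hide the same terminal.} Some $z^*\in Z$ equals $z(S)$ for
at least $\frac1\nu\binom\nu m=\frac1m\binom{\nu-1}{m-1}$ sets $S$. Each of
these sets shares an element other than $z^*$ with at most
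\[
(m-1)\binom{\nu-2}{m-2}=\frac{(m-1)^2}{\nu-1}\binom{\nu-1}{m-1}
\]
of them, including itself. Greedy selection therefore gives at least
$(\nu-1)/(m(m-1)^2)\ge\nu/m^3$ such sets, any two of which meet only in $z^*$.
Keep $m^{3(j-1)}$ of them, and call them $S_1,S_2,\dots$.

\emph{Passing down one level.} Choose any numbers $s_k\in\{0,\dots,h\}$, and
pick $u^k\in U_{S_k}$ with $u^k_{z^*}=h-s_k$. Give each $z\in S_k$ the offset
$(s_k+u^k_z)\eta$, and give the rest of $Z$ offset zero. This is consistent,
because $z^*$ receives $h\eta$ for every $k$. These offsets are at most
$2^j\eta$, so some assignment in the family for $Z$ realizes them. Change that
assignment so that the relay for $S_k$ has offset $s_k\eta$. Its vector $u$ is
then $u^k$, so its hub signal does not depend on the numbers chosen. By (c),
neither does the signal of $(z^*,S_k)$, whose offset is $s_k\eta$. Hence the
terminals $(z^*,S_k)$ form a free set in the child block of $z^*$. Moreover,
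$z^*$ has a fixed signal and a fixed offset over this new family, and so it
has a fixed phase.

Apply this step for $j=L,\dots,1$. At the end we have two assignments in which
a terminal $z^*$ of level $1$ has the same phase, while the phase of
$(z^*,S_1)$ at time $T$ differs by $\eta T$. These two vertices feed the same
sink, so in each execution their phases are within $2b$ of each other.
Therefore $\eta T\le4b$.
\end{proof}

\begin{thm}
\label{thm:sillow}
Consider the dynamics~\eqref{eqn:model} under Assumption~\ref{asm:model}. For
every $\epsilon\in(0,1)$ there are a constant $K_\epsilon$ and strongly
connected directed graphs of arbitrarily large diameter $D$ on which
\[
\bopt\le K_\epsilon\,\delta\ln D
\qquad\text{and}\qquad
\bsil\ge\tfrac1{20}\,\delta D^{1-\epsilon}.
\]
\end{thm}
\begin{proof}
In Definition~\ref{defn:graph}, fix $K\ge\max(4,2^{1/\epsilon})$ and let $L$
grow. Theorem~\ref{thm:main} and Lemma~\ref{lem:graph} give
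$\bopt\le6K\delta\log_KD$. Since $2^{L+1}\le T^\epsilon$ and $D\le5T$,
Lemma~\ref{lem:bottleneck} gives the second bound.
\end{proof}

By~\eqref{eqn:tree}, the exponent of $D$ cannot be raised above one.

\section{Conclusions}

In the sampled, zero-latency model, the buffer room that a bittide network
needs is the drift per sample multiplied by the graph invariant $\Gamma$. No
deterministic controller does better, and with messages the handover
controller attains this value. The invariant extends the idea behind frame
rotation from a single root to leaders that change across the network and with
the age of the information. It also gives a rule for designing topologies:
nodes joined by a short walk should have a nearby common ancestor. Two-way
networks and one-way tori satisfy this rule, while long parallel one-way paths
do not. On some directed graphs, messages reduce the required buffers from
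nearly linear in the diameter to logarithmic.

Several questions remain. We have not determined $\bsil$ exactly, nor the
complexity of computing $\Gamma$. The model assumes a fixed graph and
simultaneous samples. It also assumes zero latency, and a cycle of links with
stable nonzero latency is itself a frequency reference, so including latency
may change the optimum.

\end{document}
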